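# Gaussian Approximation of Logistic Regression in Total Variation up to Nearly Linear Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference in logistic regression treats the data as one Gaussian observation of the parameter, with the inverse Fisher information as covariance. For $n$ examples in dimension $d$ and a general design, existing justifications of this picture require $d^2\ll n$. We show that the quadratic barrier disappears once the covariance may change by a factor $1+o(1)$. For every design with bounded logits and leverages of order $d/n$, the condition $d\log^4 n=o(n)$ suffices for a polynomial-time estimator whose whole $d$-dimensional law is Gaussian in total variation, with asymptotically optimal covariance. Conversely, on a neighborhood that the data can locate, a slightly more precise Gaussian observation simulates all $n$ labels. The dimension range is optimal up to the power of the logarithm. Both directions use a cascade of randomized perceptrons, each trained on the labels sampled by its predecessor.

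## 1 Introduction

Logistic regression is the standard model for binary labels, clicks and pairwise preferences. Its uncertainty is usually quantified by acting as if one had observed a draw from $N(\theta,H^{-1})$, where $\theta\in\mathbb R^d$ is the parameter and $H$ is the Fisher information. In fixed dimension, Le Cam's theory justifies this in a strong sense. Locally, the logistic and Gaussian models simulate each other, so every test, estimator and lower bound transfers between them (Le Cam, 1986).

The situation is less clear when $d$ grows. The maximum likelihood estimator (MLE) can have non-negligible bias once $d^2$ is comparable to $n$ (Portnoy, 1988; Lin et al., 2024). Bias corrections extend this range, but they treat one scalar functional at a time. They do not show that the model as a whole is still Gaussian. To our knowledge it has been open whether any estimator is jointly Gaussian, with nearly optimal covariance, on general designs with $d\gg\sqrt n$. We answer this question as follows.

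- We introduce a **relabeling cascade** that turns labels into a Gaussian observation of $\theta$, and a Gaussian observation into labels. We bound the speed at which relative entropy moves along the cascade, with the sharp leading constant in both directions. (Section 4)
- We give a two-stage estimator that is **Gaussian in total variation**, with covariance $(1+o(1))H^{-1}$, whenever the logits are bounded and the largest leverage is $o(1/\log^4 n)$. This yields a two-sided comparison with the Gaussian model, and a way to generate correctly distributed labels for a new design. One logarithmic factor is necessary. (Section 5)

## 2 Related Work

Portnoy (1988) and He and Shao (2000) proved normality of fixed contrasts of the MLE when $d^2/n$ is small, up to logarithms. Jun et al. (2021) gave a finite-sample confidence bound for any design with leverages $O(1/d)$. Mason et al. (2022) argued that the MLE needs such a condition and conjectured that bias correction relaxes it. Lin et al. (2024) reached $d^{3/2}\ll n$ with the jackknife. Higher-order corrections for individual smooth functionals in other models appear in Koltchinskii and Zhilova (2021) and Chang and Kuchibhotla (2026). Sur and Candès (2019) allow $d$ proportional to $n$, but assume Gaussian covariates.

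Total-variation results are closer to ours. Katsevich (2023) proved Bernstein–von Mises theorems under $d^2\ll n$. Carter (2002) bounded the Le Cam distance between multinomial and normal models by $O(d\log d/\sqrt n)$. Grama and Nussbaum (1998) proved equivalence for nonparametric generalized linear models of smoothness above $1/2$. Efficient reductions to Gaussian models were developed by Brennan et al. (2018) and Lou et al. (2024), using kernels that act on one observation at a time.

Our update is an acceptance rule of Barker's (1965) type. Reading an unknown natural parameter from an auxiliary variable that exchanges a conserved quantity with the data is the demon method of statistical physics (Creutz, 1983; Hasenbusch et al., 1994). The product equilibrium of the cascade parallels that of queues in tandem (Burke, 1956). Ordinary constant-step stochastic gradient descent, in contrast, generally has a biased stationary law (Dieuleveut et al., 2020).

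## 3 Preliminaries and Notations

The design consists of fixed nonzero vectors $x_1,\dots,x_n\in\mathbb R^d$. The labels are independent, with
$$y_i\sim\mathrm{Ber}(p_i),\qquad p_i=\sigma(x_i^\top\theta),\qquad \sigma(t)=1/(1+e^{-t}).$$
Write $\nu_i=p_i(1-p_i)$ and $H=H(\theta)=\sum_i\nu_ix_ix_i^\top$. The same sum over a subset $U$ is $H_U$. We often use
$$\sigma'(t+u)\le e^{|u|}\sigma'(t).\tag{1}$$

Let $\|v\|_A^2=v^\top Av$. The squared Hellinger distance $d_H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$ is at most $\mathrm{KL}(\mu\|\mu')$ and at most $2\,\mathrm{TV}(\mu,\mu')$. We write $\mathrm{KL}(w\mid\rho\,\|\,\pi)$ for the expected divergence from $\pi$ of the law of $w$ given $\rho$. All constants in $O(\cdot)$ are absolute. Throughout, $0<\gamma\le1/10$ and $L\ge2+\log n$.

**Assumption 1.** We know $\theta_0\in\mathbb R^d$, a radius $r>0$ and a matrix $P\succ0$ such that, for all $i$,
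$$|x_i^\top(\theta-\theta_0)|\le r,\qquad x_i^\top P^{-1}x_i\le\xi^2 .$$

**Remark.** The matrix $P$ will be a lower or an upper bound on $H$. If all logits lie in $[-B,B]$, we may take $\theta_0=0$, $r=B$ and $P=\sigma'(B)\sum_ix_ix_i^\top\preceq H$. Then $\xi^2$ is the largest ordinary leverage divided by $\sigma'(B)$. We call a design *balanced* if this leverage is $O(d/n)$. Note that $P\preceq H$ forces $n\xi^2\ge4d$.

**Definition 1.** A model $\{Q_\theta\}$ *$\epsilon$-simulates* a model $\{Q'_\theta\}$ on $\Theta$ if one randomized map, not depending on $\theta$, sends $Q_\theta$ to within total variation $\epsilon$ of $Q'_\theta$ for every $\theta\in\Theta$.

## 4 Convergence Analysis of the Relabeling Cascade

The cascade has $m$ units $w_1,\dots,w_m\in\mathbb R^d$ and a step matrix $C\succ0$. It processes an example $(x,y)$ as follows, where $s=x^\top Cx$.

> **Pass$(x,y)$.** For $j=1,\dots,m$:
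> 1. *Reset.* If $|x^\top(w_j-\theta_0)|>3r$, subtract $kCx$ from $w_j$, where $k$ is an integer nearest to $x^\top(w_j-\theta_0)/s$.
> 2. *Relabel.* Draw $y'\sim\mathrm{Ber}\big(\sigma(x^\top w_j+(y-\tfrac12)s)\big)$. Set $w_j\leftarrow w_j+(y-y')Cx$, and then $y\leftarrow y'$.
>
> Return $y$.

Although it does not use $\theta$, relabeling preserves $N(\theta,C)\otimes\mathrm{Ber}(\sigma(x^\top\theta))$ exactly. A unit in equilibrium therefore hands a correctly distributed label to its successor. The units reach equilibrium one after another, and we average them at the end.

> **Algorithm 1: from labels to a Gaussian.** Input: $(\theta_0,r,P,m,\gamma)$.
> 1. Set $K=(1+20r\sqrt m)^3$, $\Lambda=\dfrac{K(m+L/\gamma)}{1-4\gamma}$, $\delta=\gamma/\Lambda$ and $S=e^{3\gamma}\dfrac{\Lambda}{m}P^{-1}$.
> 2. Set $C=\Lambda P^{-1}$ and draw the units independently from $N(\theta_0,C)$.
> 3. Visit the examples in uniformly random order. With probability $1-\Lambda/n$, run Pass$(x_i,y_i)$. Otherwise take a *noise step*: add independent $N(0,\delta C)$ vectors to the units and multiply $C$ by $1+\delta$.
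> 4. If there were more than $3\Lambda$ noise steps, return $\theta_0$. Otherwise return $\frac1m\sum_jw_j+N(0,S-C/m)$.

**Theorem 1.** *Suppose Assumption 1 holds, $P\preceq H$, and*
$$\xi^2\le\frac{\gamma\min(r,1)^2}{4\Lambda^2L}.\tag{2}$$
*Then the output of Algorithm 1 is within total variation $n^{O(1)}e^{-L/2}$ of $N(\theta,S)$.*

**Remark.** The proof, in Appendix B, shows that equilibrium advances through about $\Lambda/K$ units during the run. If $r\sqrt m$ is small and $m\gg L/\gamma$, then $S\approx P^{-1}$. The noise steps are there because a pass moves each unit only by integer multiples of $Cx$.

The same cascade works in the other direction. We start the units in equilibrium and feed in incorrect labels. The disturbance does not reach the last unit before all labels have been produced.

**Theorem 2.** *There is an absolute constant $c_2$ with the following property. Let $m=\lceil L/\gamma^2\rceil$. Suppose Assumption 1 holds with $r=\gamma$, $H\preceq P$ and $\xi^2\le\gamma/(64m^2)$. From one draw of $N(\theta,e^{-c_2\gamma}P^{-1})$, a polynomial-time algorithm produces labels whose joint law is within total variation $(ndm)^{O(1)}e^{-L/2}$ of $\bigotimes_i\mathrm{Ber}(p_i)$.*

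The proof is in Appendix C.

## 5 A Two-Stage Gaussian Estimator

Theorem 1 is sharp only when $r$ is small and $P$ is close to $H$. We obtain both conditions from a first run on a small part of the data.

> **Algorithm 2: the two-stage estimator.** Input: $(\theta_0,B,P,\gamma)$.
> 1. Choose a uniformly random set $I$ of $\lceil\gamma n\rceil$ examples. Set $m=\lceil L/\gamma^2\rceil$ and $r=\gamma/\sqrt m$.
> 2. Run Algorithm 1 on $I$ with input $(\theta_0,B,\frac\gamma2P,1,\frac1{10})$. Call the output $\theta_1$.
> 3. Set $P_1=(1-3\gamma)e^{-r}H(\theta_1)$. Run Algorithm 1 on the other examples with input $(\theta_1,r,P_1,m,\gamma)$.
> 4. Return its output $\hat\theta$ and its matrix $\hat S=S$.

The cost is $O(nd(d+L/\gamma^2))$ arithmetic operations and scalar random draws.

### 5.1 Main Result

Fix $\epsilon\in(0,1/2)$ and set $L=\lceil c_0\log(n/\epsilon)\rceil$. Here $c_0$, $c$ and $c_1$ are sufficiently large absolute constants. The proofs are in Appendix D.

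**Theorem 3.** *Suppose Assumption 1 holds with radius $B\ge1$ and $P\preceq H$, and that*
$$\xi^2\le\frac{\gamma^9}{c_1B^6L^4}.\tag{3}$$
*Then the output of Algorithm 2 satisfies*
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\hat\theta\mid\hat S),\,N(\theta,\hat S)\big)\le\epsilon,\qquad \Pr\big(H^{-1}\preceq\hat S\preceq e^{c\gamma}H^{-1}\big)\ge1-\epsilon .$$

**Remark.** For balanced designs with bounded logits and $d\log^4n=o(n)$, we can let $\gamma\to0$ and take $\epsilon$ to be any fixed inverse power of $n$. Then $\hat S^{-1/2}(\hat\theta-\theta)$ is standard normal on all Borel sets, up to $\epsilon$. Any procedure for a Gaussian mean with known covariance can be applied to $(\hat\theta,\hat S)$, and its error probability changes by at most $\epsilon$. Examples include $\chi^2$ tests of any rank, simultaneous intervals, inference after selection, and estimators of nonlinear functionals. Table 1 compares the conditions.

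*Table 1: Gaussian approximations in growing dimension. Logarithms and regularity conditions are omitted for earlier work.*

| Method | Object approximated | Condition |
|---|---|---|
| MLE (He and Shao, 2000) | one contrast | $d^2\ll n$ |
| Jackknife (Lin et al., 2024) | one smooth functional | $d^{3/2}\ll n$ |
| Posterior (Katsevich, 2023) | whole posterior, in TV | $d^2\ll n$ |
| Algorithm 2 | whole sampling law, in TV | $d\log^4n\ll n$ |

**Corollary 4 (two-sided comparison).** *Fix $\theta_0$ with $H_0=H(\theta_0)\succ0$, and suppose $\max_ix_i^\top H_0^{-1}x_i\le\gamma^9/(c_1L^4)$. On the set $\Theta_0=\{\theta:\max_i|x_i^\top(\theta-\theta_0)|\le\gamma\}$:*

1. *the logistic model $\epsilon$-simulates $\{N(\theta,e^{c\gamma}H_0^{-1})\}$;*
2. *the model $\{N(\theta,e^{-c\gamma}H_0^{-1})\}$ $\epsilon$-simulates the logistic model.*

*Both maps run in polynomial time.*

**Remark.** Take any loss with values in $[0,1]$ and any subset of $\Theta_0$. The logistic minimax risk lies, up to $\epsilon$, between the two Gaussian minimax risks. The same holds for Bayes risks. The neighborhood is large enough to be found from data, as the first stage of Algorithm 2 shows. Because the two noise levels differ, we do not claim equivalence in Le Cam's strict sense.

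Gaussian linear models with known variance are ordered by their information matrices (Hansen and Torgersen, 1974). The next result is a logistic counterpart, and it needs no localization.

**Corollary 5 (labels for a new design).** *Under the conditions of Theorem 3, let $x_1',\dots,x_{n'}'$ be another design with $n'\le n$ and $x_i'^\top P^{-1}x_i'\le\xi^2$. Suppose its information matrix satisfies $H'(\theta)\preceq e^{-c\gamma}H(\theta)$. From the original labels, a polynomial-time algorithm produces labels within total variation $\epsilon$ of $\bigotimes_i\mathrm{Ber}(\sigma(x_i'^\top\theta))$.*

### 5.2 A Logarithmic Factor Is Necessary

**Proposition 6.** *Repeat each standard basis vector $k$ times, where $k$ is even and $2\le k\le\frac1{10}\log d$. Fix $A\ge1$. For large $d$, no pair $(\hat\theta,\hat S)$ satisfies the conclusions of Theorem 3 for all $\theta\in[-\log3,\log3]^d$, with $\epsilon=1/5$ and $A$ in place of $e^{c\gamma}$.*

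This design is balanced and has $n=kd$. Hence the range of Theorem 3 cannot be extended beyond order $n/\log n$. The proof is in Appendix E.

## 6 Conclusions

Up to a vanishing relative change in covariance, logistic regression can be converted into a Gaussian location model, and locally back again, in nearly linear dimension. The design need not be random or contain repeated points. We have not determined the best power of the logarithm, which lies between one and four, or the best dependence on $\gamma$. Our analysis assumes that the model is correctly specified.

## A Technical Lemmas

In Lemmas 1–3 we fix one covariate $x$ with $|x^\top(\theta-\theta_0)|\le r$, and write
$$\eta=x^\top\theta,\quad p=\sigma(\eta),\quad\nu=p(1-p),\quad s=x^\top Cx,\quad\pi=N(\theta,C).$$
We use the variational inequality $\mathrm{KL}(\mu\|\Pi)\ge\mathbb E_\mu F-\log\mathbb E_\Pi e^F$.

**Lemma 1.** *Let $\mu$ be the law of a unit $w$, a label $y$ and an auxiliary variable. Let $\Pi=\pi\otimes\mathrm{Ber}(p)\otimes Q$ for some law $Q$, and suppose $D(\mu):=\mathrm{KL}(\mu\|\Pi)<\infty$.*

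*(a) If $\mu'$ results from relabeling, then $D(\mu)-D(\mu')\ge d_H^2(\mu,\mu')$. The density $d\mu'/d\Pi$ depends on $(w,y)$ only through $w+yCx$.*

*(b) Suppose $s\le\min(r,1)^2/4$. Put $a=x^\top(w-\theta)$ and $\tau=2(1+2/r)e^{-r^2/(2s)}$. If $\mu'$ results from the reset step, then*
$$D(\mu)-D(\mu')+\tau\ \ge\ \frac{\mathbb E_\mu[a^2\mathbf 1_{\rm reset}]}{8s}\ \ge\ d_H^2(\mu,\mu').$$

*Proof.* (a) Relabeling preserves $\omega=w+yCx$. Under $\Pi$, the odds of $y=1$ given $\omega$ are
$$e^\eta\,\frac{\pi(\omega-Cx)}{\pi(\omega)}=e^{x^\top\omega-s/2}.$$
These are the odds used by the step. So the step resamples from the conditional law of $\Pi$ given $\omega$ and the auxiliary variable. This proves the density claim, and the chain rule gives $D(\mu)-D(\mu')=\mathrm{KL}(\mu\|\mu')$.

(b) Let $T$ be the reset map, $f'=d\mu'/d\Pi$ and $\varphi=a^2\mathbf 1_{\rm reset}/(8s)$. Apply the variational inequality to $\varphi+\log f'\circ T$. Since $T$ is a piecewise translation,
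$$D(\mu)\ge\mathbb E_\mu\varphi+D(\mu')-\log\sup_{w'}\sum_{w\in T^{-1}(w')}e^{\varphi(w)}\frac{\pi(w)}{\pi(w')}.$$
There is at most one preimage that is not reset, and it contributes $1$.

A preimage that is reset has $|a|>2r$, while $a'=x^\top(w'-\theta)$ satisfies $|a'|\le r+s/2$. Thus $a'^2\le a^2/2$. As $\pi(w)/\pi(w')=e^{(a'^2-a^2)/(2s)}$, this preimage contributes at most $e^{-a^2/(8s)}$. The values of $a$ are spaced by $s$, so the total contribution is at most
$$2\sum_{l\ge0}e^{-(2r+ls)^2/(8s)}\le\frac{2e^{-r^2/(2s)}}{1-e^{-r/2}}\le\tau .$$
Finally, $\mathbb E_\mu\varphi\ge\frac{r^2}{2s}\Pr(\text{reset})\ge2\,\mathrm{TV}(\mu,\mu')$. ∎

For random units define $\Phi_j=\mathrm{KL}(\mathrm{Law}(w_1,\dots,w_j)\|\pi^{\otimes j})$, assumed finite, and $\Phi_0=0$. With an independent $Z\sim N(0,\delta C)$, put
$$\mathcal O=(w_{<j},\,w_j+Z),\qquad \bar V=\mathbb E[w_j-\theta-Z/\delta\mid\mathcal O],\qquad G_j=\mathbb E\,\bar V\bar V^\top,$$
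$$I_j=\mathrm{KL}\big(w_j+Z\mid w_{<j}\,\big\|\,N(\theta,(1+\delta)C)\big).$$

**Lemma 2.** *We have $I_j\le\Phi_j-\Phi_{j-1}$ and $I_j\le\frac12\mathrm{tr}(C^{-1}G_j)$. After a noise step, the new value of $\Phi_j$, computed with the new $C$, is at most $\Phi_{j-1}+I_j$.*

*Proof.* The first and last claims follow from the chain rule and data processing.

Let $q$ be the density of $w_j+Z$ given $w_{<j}$. Let $C'=(1+\delta)C$ and $\pi'=N(\theta,C')$. Differentiating the convolution gives $\nabla\log q=-(\delta C)^{-1}\mathbb E[Z\mid\mathcal O]$, and hence $\nabla\log(q/\pi')=C'^{-1}\bar V$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\mathrm{KL}(q\|\pi')\le\frac12\mathbb E_q\|\nabla\log(q/\pi')\|_{C'}^2$. Since $C'^{-1}\preceq C^{-1}$, the second claim follows. ∎

The next lemma is the main estimate. It measures the relative entropy carried away by the label that leaves unit $j$.

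**Lemma 3.** *Suppose $h:=s(1+1/\delta)\le\min(r,1)^2/(2L)$. Run Pass$(x,y)$ with $y\sim\mathrm{Ber}(p)$ independent of the units, and let $\Phi_j'$ be the new value of $\Phi_j$. With $G_j$ computed before the pass,*
$$\Phi_j-\Phi_j'\ \ge\ \frac{\nu}{2K}\,x^\top G_jx-4m(1+1/r)e^{-L}.$$

*Proof.* **Step 1: accounting.** Let $\mu_0$ be the initial law of $(w_{\le j},y)$, and let $\mu_*$ be its law just after unit $j$ relabels. Put $\mathcal X=\mathrm{KL}(y\mid w_{\le j}\,\|\,\mathrm{Ber}(p))$ under $\mu_*$. Relative to $\pi^{\otimes j}\otimes\mathrm{Ber}(p)$, we have $D(\mu_0)=\Phi_j$ and $D(\mu_*)=\Phi'_j+\mathcal X$.

Let $\Delta=\Phi_j-\Phi_j'+m\tau+2e^{-L}$ and $a=x^\top(w_j-\theta)$. Apply Lemma 1 to the $2j$ steps between $\mu_0$ and $\mu_*$. This gives
$$\mathcal X+2e^{-L}\le\Delta,\qquad d_H^2(\mu_0,\mu_*)\le2m\Delta,\qquad\mathbb E_0(|a|-4r)_+^2\le8s\Delta.\tag{4}$$
The second bound uses the triangle and Cauchy–Schwarz inequalities. The third holds because $|a|>4r$ forces a reset.

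Adjoin the independent vector $Z$ to both laws. Define
$$b=x^\top(w_j-\theta-Z/\delta),\qquad R=5r,\qquad \chi(b)=\max(-R,\min(b,R)).$$
Fix a version $\psi(\mathcal O)$ of $\mathbb E_0[\chi(b)\mid\mathcal O]$ with $|\psi|\le R$ everywhere. Let $A=\mathbb E_0\psi^2$.

**Step 2: a discrete Stein identity.** Keeping $w_{<j}$ fixed, pair the state $(w_j,Z,1)$ with $(w_j+Cx,Z-Cx,0)$. The two states have the same $\mathcal O$, and their values of $b$ are $b$ and $b+h$. By Lemma 1(a), their density ratio under $\mu_*$ equals that under the product law. This ratio is
$$\frac p{1-p}e^{b+h/2}=\frac{p\,g(b)}{(1-p)\,g(b+h)},\qquad g(b)=e^{-b^2/(2h)}.$$
Put $\ell=g\chi$ and $\Sigma(b)=\sum_{k\in\mathbb Z}\ell(b+kh)$. Define $J$ by
$$g(b)J(b)=\begin{cases}p\,\ell(b)+\sum_{k\ge1}\ell(b+kh),&b\ge0,\\[2pt]-(1-p)\ell(b)-\sum_{k\ge1}\ell(b-kh),&b<0.\end{cases}$$
Telescoping gives
$$p\,\ell(b)+(1-p)\ell(b+h)-(gJ)(b)+(gJ)(b+h)=\Sigma(b)\,\mathbf 1\{b<0\le b+h\}.$$
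The conditional mean of $\nu\chi(b)-J(b)(y-p)$ on a pair equals $\nu$ times this expression, divided by $p\,g(b)+(1-p)g(b+h)$. Its modulus is therefore at most $\nu e^{h/2}\sup|\Sigma|$.

We now bound $J$ and $\Sigma$. The function $\ell$ is odd, and it is unimodal on $[0,\infty)$. For $b\ge0$,
$$\sum_{k\ge0}\ell(b+kh)\le\frac1h\int_b^\infty t\,g(t)\,dt+\sup_{t\ge b}\ell(t)\le(1+R)g(b).$$
Thus $0\le J\le1+R$. Next, Poisson summation gives
$$\sum_kg(b+kh)=\sqrt{2\pi/h}\sum_{l\in\mathbb Z}e^{-2\pi^2l^2/h}e^{2\pi\mathrm ilb/h},$$
where $\pi$ denotes the number. Differentiating shows that $|\sum_k(b+kh)g(b+kh)|\le e^{-1/h}$ for $h\le1$. Truncation at $R$ changes this sum by at most $4e^{-R^2/(2h)}$, by the same integral comparison. Hence $|\Sigma|\le5e^{-L}$. With $\lambda=(1+R)^{-3}$, we conclude that
$$\big|\mathbb E_*\big[\lambda\psi\cdot\big(\nu\chi(b)-J(b)(y-p)\big)\big]\big|\le2e^{-L}.\tag{5}$$

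**Step 3: testing the outgoing label.** By (1), $\log\mathbb E_{\mathrm{Ber}(p)}e^{t(y-p)}\le\nu t^2e^{|t|}/2$. Take $t=\lambda\psi J(b)$. Then $|t|\le R/(1+R)\le\log(1+R)$, so $t^2e^{|t|}\le\lambda\psi^2$. Apply the variational inequality conditionally on $(w_{\le j},Z)$, and use (4) and (5). We obtain
$$\Delta\ge\lambda\nu\,\mathbb E_*F,\qquad F=\psi\chi(b)-\psi^2/2.$$

**Step 4: returning to the initial law.** Expanding $d\mu_*=\big(\sqrt{d\mu_0}+(\sqrt{d\mu_*}-\sqrt{d\mu_0})\big)^2$ gives
$$|\mathbb E_*F-\mathbb E_0F|\le2d_H\sqrt{\mathbb E_0F^2}+\|F\|_\infty d_H^2,$$
where $d_H=d_H(\mu_0,\mu_*)$. Here $\mathbb E_0F=A/2$ and $|F|\le\frac32R|\psi|$. Put $X=\sqrt{\nu A/2}$. Using (4) and $\nu\le1/4$,
$$X^2\le\big((1+R)^3+R^2m\big)\Delta+3R\sqrt{m\Delta}\,X.$$
Therefore $X\le\big((1+R)^{3/2}+4R\sqrt m\big)\sqrt\Delta$.

It remains to remove the truncation. We have
$$|b-\chi(b)|\le(|a|-4r)_++(|x^\top Z/\delta|-r)_+.$$
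The variance of $x^\top Z/\delta$ is at most $h$, so the last term has second moment at most $he^{-L}\le h\Delta$. Since $x^\top G_jx=\mathbb E_0(\mathbb E_0[b\mid\mathcal O])^2$ and $s\le h\le r^2/4$, inequality (4) gives
$$\sqrt{\tfrac\nu2x^\top G_jx}\le X+r\sqrt\Delta\le\big((1+5r)^{3/2}+21r\sqrt m\big)\sqrt\Delta\le\sqrt{K\Delta}.$$
The lemma follows because $m\tau+2e^{-L}\le4m(1+1/r)e^{-L}$. ∎

**Lemma 4.** *Suppose $aP\preceq H\preceq bP$ and $x_i^\top P^{-1}x_i\le\xi^2$ for all $i$. A uniformly random $k$-subset $U$ satisfies, with probability at least $1-2de^{-L}$,*
$$\Big((1-\gamma)\frac{ak}n-\frac{\xi^2L}\gamma\Big)P\preceq H_U\preceq\Big((1+\gamma)\frac{bk}n+\frac{\xi^2L}\gamma\Big)P.$$

*Proof.* The matrix $P^{-1/2}H_UP^{-1/2}$ is a sum of positive semidefinite matrices of norm at most $\beta=\xi^2/4$, sampled without replacement. Let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of its mean. The matrix Chernoff bound of Tropp (2011, Theorem 2.2) implies that the events $\lambda_{\min}\le\mu_--t$ and $\lambda_{\max}\ge\mu_++t$ have probability at most $d\exp(-t^2/(\beta(2\mu+t)))$, with $\mu=\mu_-$ and $\mu=\mu_+$ respectively. Take $t=\gamma\mu+4\beta L/\gamma$. ∎

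## B Proof of Theorem 1

Condition (2) and $n\xi^2\ge4d$ imply that $d$, $m$, $\Lambda$, $r$ and $1/r$ are at most $n$. They also imply $\Lambda/n\le\gamma$ and $\xi^2\le\gamma^2/L^2$.

The *schedule* up to time $t$ consists of the first $t$ indices and the choices of noise steps among them. It determines the current $C$ and the set $U_t$ of unvisited indices. Let $\Phi_j(t)$ be computed from the law of the units given this schedule. Given the schedule, the labels in $U_t$ are independent of the units.

Define
$$\alpha_t=\Big(\frac{1-\gamma}n-\frac{\xi^2L}{\gamma(n-t)}\Big)_+,\qquad\text{so that}\quad\sum_{t<n}\alpha_t\ge1-2\gamma.$$
Let $\mathcal G_t$ be the event that at most $3\Lambda$ noise steps have occurred, and that $H_{U_u}\succeq(n-u)\alpha_uP$ for all $u\le\min(t,n-1)$. These events decrease with $t$. Lemma 4 and the binomial Chernoff bound give $\Pr(\mathcal G_n^c)\le(2nd+1)e^{-L}$.

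On $\mathcal G_t$ we have $\Lambda P^{-1}\preceq C\preceq e^{3\gamma}\Lambda P^{-1}$. Thus every covariate has $h\le2\Lambda^2\xi^2/\gamma$, and Lemma 3 applies by (2). Write $\varepsilon_0=8n^2e^{-L}$.

The matrix $G_j$ does not depend on the next index, which is uniform in $U_t$. By Lemmas 2 and 3, a pass therefore decreases $\Phi_j$ on average by at least
$$\frac{\alpha_t}{2K}\mathrm{tr}(PG_j)-\varepsilon_0\ \ge\ \frac{\alpha_t\Lambda}KI_j-\varepsilon_0.$$
A noise step decreases it by at least $\Phi_j-\Phi_{j-1}-I_j\ge0$.

Put $\beta_t=(1-\gamma)\alpha_t\Lambda/K$, which is at most $\Lambda/n$. Combining the two kinds of step, the expected decrease is at least $\beta_t(\Phi_j-\Phi_{j-1})-\varepsilon_0$. Hence $\bar\Phi_j(t)=\mathbb E[\Phi_j(t)\mathbf 1_{\mathcal G_t}]$ satisfies
$$\bar\Phi_j(t+1)\le(1-\beta_t)\bar\Phi_j(t)+\beta_t\bar\Phi_{j-1}(t)+\varepsilon_0.$$
Initially $\Phi_j(0)=j\|\theta-\theta_0\|_P^2/(2\Lambda)\le nr^2$. Induction on $t$ gives
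$$\bar\Phi_j(t)\le nr^2e^{\gamma j}\prod_{u<t}\big(1-(1-e^{-\gamma})\beta_u\big)+t\varepsilon_0.$$
By the choice of $\Lambda$,
$$(1-e^{-\gamma})\sum_{u<n}\beta_u\ge\gamma(1-4\gamma)\Lambda/K=\gamma m+L.$$
Thus $\bar\Phi_m(n)\le9n^3e^{-L}$.

On $\mathcal G_n$ we have $C/m\preceq S$, and independent $N(\theta,C)$ units would give an output with law exactly $N(\theta,S)$. By Pinsker's and Jensen's inequalities, the total variation error is at most $\Pr(\mathcal G_n^c)+\sqrt{\bar\Phi_m(n)/2}$. ∎

## C Proof of Theorem 2

**The algorithm.** Put $\Lambda=e^{-c_2\gamma}m$ and $C=\Lambda P^{-1}$, so that the observation is $v\sim N(\theta,C/m)$. Draw independent $Z_1,\dots,Z_m\sim N(0,C)$ with average $\bar Z$, and set $w_j=v+Z_j-\bar Z$. These units are independent with law $\pi=N(\theta,C)$.

Visit the indices in uniformly random order. For index $i$, draw $y\sim\mathrm{Ber}(\sigma(x_i^\top\theta_0))$ and output Pass$(x_i,y)$, with $r=\gamma$, as label $i$.

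Every covariate has $s\le m\xi^2\le\gamma/(64m)$, so Lemma 1 applies. Below, $\varepsilon_1$ denotes any quantity at most $(nm)^{O(1)}e^{-\gamma m}$. Both $m\tau$ and $e^{-\gamma^2/(64s)}$ are of this size. No hidden constant depends on $c_2$.

**Entropy entering a suffix.** Condition on the first $t$ indices. For $1\le j\le m+1$, let $\mathcal R_j$ consist of $w_j,\dots,w_m$ and the labels output so far. Let $\Psi_j$ be its relative entropy with respect to the corresponding product of $\pi$'s and true label laws. Initially every $\Psi_j$ is zero.

If the next index is $i$, let $y^{(j)}$ be the label entering unit $j$, and let $y^{(m+1)}$ be the output. Put
$$e_{ij}=\Pr(y^{(j)}=1\mid\mathcal R_j)-p_i.$$
Because of the resets, this conditional probability lies between $\sigma(x_i^\top\theta-5\gamma)$ and $\sigma(x_i^\top\theta+5\gamma)$. On that interval, $q\mapsto\mathrm{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(p_i))$ has second derivative at most $e^{5\gamma}/\nu_i$. The chain rule, followed by Lemma 1 for units $j,\dots,m$, bounds the new value of $\Psi_j$:
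$$\Psi_j'\le\Psi_j+\frac{e^{5\gamma}}{2\nu_i}\mathbb E e_{ij}^2+m\tau.\tag{6}$$
Also $|e_{i1}|\le\gamma e^\gamma\nu_i$. So $\Psi_1$ grows by at most one per step, and $\Psi_1\le n$ throughout.

**Bounding the label errors.** Drop the index $i$ for the moment. Define
$$\bar\sigma(u)=p\,\sigma(u+s/2)+(1-p)\sigma(u-s/2),\qquad\kappa(u)=\sigma(u+s/2)-\sigma(u-s/2)\in[0,s/4].$$
If $u$ is the value of $x^\top w_j$ after the reset step, then
$$e_{j+1}=\mathbb E[\bar\sigma(u)-p\mid\mathcal R_{j+1}]+\mathbb E[\kappa(u)e_j\mid\mathcal R_{j+1}].\tag{7}$$

Talagrand's (1996) inequality states that any law $\mu$ can be coupled to $\pi$ with expected squared $C^{-1}$-distance at most $2\,\mathrm{KL}(\mu\|\pi)$. Apply it conditionally on $\mathcal R_{j+1}$. We obtain $w^*\sim\pi$, independent of $\mathcal R_{j+1}$ and the same for all $i$, with
$$\mathbb E\|w_j-w^*\|_{C^{-1}}^2\le2(\Psi_j-\Psi_{j+1}).$$
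Let $u^*=x^\top w^*$. Invariance of $\pi\otimes\mathrm{Ber}(p)$ under relabeling gives $\mathbb E\bar\sigma(u^*)=p$.

Suppose $|u^*-\eta|\le\gamma/4$. Then a reset can only bring $x^\top w_j$ closer to $u^*$: the distance is at least $7\gamma/4$ before it and at most $5\gamma/4+s/2$ after it. By (1),
$$|\bar\sigma(u)-\bar\sigma(u^*)|\le\nu e^{5\gamma}|x^\top(w_j-w^*)|.$$
If instead $|u^*-\eta|>\gamma/4$, the left side is at most $2\nu e^{|u^*-\eta|}$. By Cauchy–Schwarz, this event contributes at most $6\nu e^{-\gamma^2/(64s)}$ to the conditional expectation.

Let $U_t$ be the set of unvisited indices, and now put
$$\alpha_t=\frac{1+\gamma}n+\frac{\xi^2L}{\gamma(n-t)},\qquad\text{so that}\quad\sum_{t<n}\alpha_t\le1+2\gamma.$$
Let $\mathcal G_t$ be the event that $H_{U_{t'}}\preceq(n-t')\alpha_{t'}P$ for all $t'\le\min(t,n-1)$. By Lemma 4, $\Pr(\mathcal G_n^c)\le2nde^{-L}$.

Write $N_j^2=\frac1{n-t}\sum_{i\in U_t}\mathbb Ee_{ij}^2/\nu_i$, and note that $N_1\le1$. On $\mathcal G_t$, equation (7) with Jensen's and Minkowski's inequalities gives
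$$N_{j+1}\le e^{5\gamma}\sqrt{2\alpha_t\Lambda(\Psi_j-\Psi_{j+1})}+\gamma N_j+\varepsilon_1.$$
Squaring, with weights $1-2\gamma$, $\gamma$ and $\gamma$, yields
$$N_{j+1}^2\le2e^{O(\gamma)}\alpha_t\Lambda(\Psi_j-\Psi_{j+1})+\gamma N_j^2+\varepsilon_1.\tag{8}$$

**A weighted potential.** Let $z_j=e^{-\gamma(m+1-j)}$ and $W=\sum_{j=1}^{m+1}z_j\Psi_j$. Summation by parts gives
$$\sum_{j=1}^mz_{j+1}(\Psi_j-\Psi_{j+1})\le z_1\Psi_1+(e^\gamma-1)W,$$
and $z_1\Psi_1\le ne^{-\gamma m}$. Multiply (8) by $z_{j+1}$, sum over $j$, and move the terms $\gamma N_j^2$ to the left. This gives
$$\sum_jz_jN_j^2\le2e^{O(\gamma)}\gamma\alpha_t\Lambda W+\varepsilon_1.$$
Averaging (6) over the next index now shows that, on $\mathcal G_t$,
$$\mathbb E\,W'\le\big(1+e^{O(\gamma)}\gamma\alpha_t\Lambda\big)W+\varepsilon_1.$$
Since $W$ starts at zero and $\Psi_{m+1}\le W$, at time $n$ we have
$$\mathbb E[\Psi_{m+1}\mathbf 1_{\mathcal G_n}]\le(nm)^{O(1)}\exp\big(\gamma m(e^{O(\gamma)-c_2\gamma}-1)\big).$$
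For large $c_2$, the exponent is at most $-\gamma^2m\le-L$. At time $n$, $\Psi_{m+1}$ is the relative entropy of all the output labels given the order. Pinsker's inequality completes the proof. ∎

## D Proofs of Theorem 3 and Its Corollaries

Every failure probability and total variation error below is $n^{O(1)}e^{-L/2}$. Their sum is at most $\epsilon$ when $c_0$ is large.

**Theorem 3.** Since $P\preceq H$, we have $x_i^\top H^{-1}x_i\le\xi^2$. Lemma 4, with $H$ in place of $P$, gives
$$\tfrac\gamma2H\preceq H_I\preceq3\gamma H$$
with high probability. Condition on such a set $I$.

In the first stage, $\frac\gamma2P\preceq H_I$, the leverage bound is $2\xi^2/\gamma$, and $\Lambda=O(B^3L)$. So (3) implies (2). By Theorem 1, $\theta_1$ is close in total variation to a Gaussian with mean $\theta$ and covariance $O(B^3L/\gamma)P^{-1}$. Gaussian tails and a union bound give, with high probability,
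$$\max_i|x_i^\top(\theta_1-\theta)|^2\le O(B^3L^2\xi^2/\gamma)\le\frac{\gamma^4}{2L}\le r^2.\tag{9}$$

Condition also on such a $\theta_1$. The labels outside $I$ keep their original law. By (1) and (9),
$$(1-5\gamma)H\preceq P_1\preceq(1-3\gamma)H\preceq H_{I^c}.$$
In the second stage the leverage bound is therefore $2\xi^2$. Also $K=(1+20\gamma)^3$ and $\Lambda=O(L/\gamma^2)$. The right side of (2) is then at least a constant times $\gamma^9/L^4$, so Theorem 1 applies again. Conditionally on $(I,\theta_1)$, the law of $\hat\theta$ is close to $N(\theta,\hat S)$, where
$$\hat S=\frac{e^{3\gamma}(1+20\gamma)^3}{1-4\gamma}\Big(1+\frac L{\gamma m}\Big)P_1^{-1}.$$
This matrix is a function of $\theta_1$, and it lies between $H^{-1}$ and $e^{O(\gamma)}H^{-1}$. Convexity of total variation gives the bound conditional on $\hat S$. ∎

**Corollary 4.** On $\Theta_0$, inequality (1) gives $e^{-\gamma}H_0\preceq H\preceq e^\gamma H_0$. For the first claim, run Algorithm 2 with $B=1$ and $P=e^{-\gamma}H_0$. By the preceding proof, $e^{c\gamma}H_0^{-1}-\hat S$ is positive semidefinite with high probability when $c$ is large. Add independent Gaussian noise with this covariance to $\hat\theta$.

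For the second claim, add noise to raise the covariance to $e^{-(c_2+1)\gamma}H_0^{-1}$. Then apply Theorem 2 with $P=e^\gamma H_0$. ∎

**Corollary 5.** The union bound behind (9) also covers the new covariates. Condition on $(I,\theta_1)$ as above, and put $P'=e^{-c_2\gamma}\hat S^{-1}$. Then $P'\succeq e^{-c\gamma}H\succeq H'$ for large $c$, and $x_i'^\top P'^{-1}x_i'=O(\xi^2)$. The law of $\hat\theta$ is close to $N(\theta,e^{-c_2\gamma}P'^{-1})$. Apply Theorem 2 to the new design, with center $\theta_1$, matrix $P'$ and observation $\hat\theta$. ∎

## E Proof of Proposition 6

We use moment matching, as in Lepski et al. (1999). Let $q_l=\frac14+\frac l{2(k+1)}$ for $0\le l\le k+1$. Define two priors that give mass $2^{-k}\binom{k+1}l$ to $q_l$, one on the even $l$ and one on the odd $l$.

The difference between their expectations of a function is $2^{-k}$ times its finite difference of order $k+1$. So the priors agree on polynomials of degree at most $k$, and they induce the same law on $k$ labels.

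For even $k$, the derivative of order $k+1$ of $\log\frac q{1-q}$ equals $k!\,(q^{-k-1}+(1-q)^{-k-1})$, which is at least $k!\,2^{k+2}$. By the mean value theorem for finite differences, the two mean logits differ by at least
$$\frac{2^{-k}\,k!\,2^{k+2}}{(2(k+1))^{k+1}}\ge\frac{2^{1-k}e^{-k}}{k+1}\ge11^{-k}\ge d^{-0.24}.$$

Draw the success probabilities of the $d$ coordinates independently from one of the two priors. The data have the same law in both cases. However, the two means of $\mathbf 1^\top\theta$ differ by at least $d^{0.76}$, while its standard deviation is $O(\sqrt d)$. Hence, for every estimator, some $\theta$ satisfies
$$\Pr\big(|\mathbf 1^\top(\hat\theta-\theta)|\ge d^{3/4}\big)\ge\tfrac12-o(1).$$

On the other hand, $\hat S\preceq AH^{-1}$ implies $\mathbf 1^\top\hat S\mathbf 1=O(Ad)$. The conclusions of Theorem 3 would therefore bound the same probability by $2\epsilon+o(1)=2/5+o(1)$. This is a contradiction for large $d$. ∎
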